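# One random link per round restores acceleration in min-max optimization over slowly time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication cost of a decentralized saddle point problem is proportional to $\sqrt\chi$ on a static network with condition number $\chi$. Nguyen, Rogozin, Metelev and Gasnikov showed that two adversarial edge changes per round raise this factor to $\chi$. We prove that this obstruction does not survive a very small amount of noise. Suppose that an oblivious adversary changes $\Delta$ edges per round, and that in each round an average of $\beta$ random pairs of nodes, in the whole network, are also linked. We show that the optimal number of rounds is, up to logarithmic factors,

$$\Big(\chi+\min\Big\{\chi,\sqrt{\chi(1+\Delta/\beta)}\Big\}\frac L\mu\Big)\log\frac1\varepsilon .$$

Thus, when $L/\mu\ge\sqrt\chi$, a single random link per round restores the static rate against any constant number of adversarial changes. The method is nearly optimal in local computations. If nodes can recognize the random links, it sends one vector per link per round.

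## 1. Introduction

We consider the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are closed and convex, and $f$ is strongly convex in $x$ and strongly concave in $y$. Only node $m$ has access to $f_m$. The nodes exchange messages in synchronous rounds over a graph that changes with time. We count rounds and local oracle calls in terms of the network condition number $\chi$, the problem condition number $\kappa=L/\mu$ and the accuracy $\varepsilon$.

For minimization, the optimal network factor is $\sqrt\chi$ on static graphs [2] and $\chi$ on time-varying ones [3]. The same holds for saddle point problems [4, 5, 6]. Work on *slowly* time-varying graphs asks when the factor $\sqrt\chi$ can be kept. Limiting the number of changes is not enough: two edges per round force the factor $\chi$, both for minimization [8] and for (1) [1].

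The positive results in this line of work restrict the whole sequence of graphs. They assume a permanent connected skeleton [7, 1], a stationary Markov chain with small fluctuations [8, 1], or, most recently, a drift of order $\chi^{-3/2}$ in operator norm or pauses of order $\sqrt\chi$ between changes [9]. None of them covers an adversary who keeps rewiring the network.

In this paper the adversary keeps all of its freedom, and we add a little noise. In each round the adversary changes up to $\Delta$ edges, and on average $\beta$ random pairs are linked for that round only. We prove that the optimal network factor is

$$\Gamma=\min\Big\{\chi,\ \sqrt{\chi\,(1+\Delta/\beta)}\Big\}.\tag{2}$$

It depends on $\Delta$ and $\beta$ only through their ratio. Table 1 compares the results.

| | static | time-var. | slowly time-var. | slowly time-var. with noise |
|---|---|---|---|---|
| comm. | $\sqrt\chi\,\kappa$ | $\chi\kappa$ | $\chi\kappa$ | $\chi+\Gamma\kappa$ |
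| oracle | $\kappa$ | $\kappa$ | $\kappa$ | $\kappa$ |
| paper | [4, 6] | [5, 6] | [1, 6] | This paper |

*Table 1. Optimal complexity of (1). The factor $\log(1/\varepsilon)$ is omitted, as are polylogarithmic factors in the last column.*

The random links are of little use by themselves. A given node meets one about every $M/(2\beta)$ rounds. With unit weights they add $2\beta/(M-1)$ to the spectral gap of the expected Laplacian, which changes the gap by at most a constant factor when $M\ge\beta\chi$. The gain comes from a counting effect: each lost edge leaves accelerated gossip with $O(1)$ unresolved directions, and each random link supplies one fresh sample with which to resolve them.

Noise of this kind was introduced by Dinitz, Fineman, Gilbert and Newport [10] in their smoothed analysis of dynamic networks, and studied further in [11, 12]. In particular, [11] considers noise proportional to the number of changes. Those papers treat flooding, random walks and token problems in terms of the number of nodes. With one perturbed edge per round, the flooding time in [10] is $\tilde\Theta(M^{2/3})$. On the hard network of [1], where $M\asymp\chi$, this gives $\chi^{2/3}$, whereas (2) gives $\sqrt\chi$.

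Section 2 fixes the model. Section 3 constructs the algorithm, and Section 4 proves the matching lower bounds.

## 2. Notation and Assumptions

**Smoothness and strong convexity.** Let $\mathcal Z=\mathcal X\times\mathcal Y$, $z=(x,y)$, $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$.

**Assumption 1.** Each $F_m$ is $L$-Lipschitz on $\mathcal Z$, and $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for $z,z'\in\mathcal Z$.

Our $L$ is the constant $L_{\max}$ of [1]. In the hard instance of [1], the local and global Lipschitz constants have the same order. We write $z^*$ for the solution. The nodes start from a common $z^0\in\mathcal Z$ and are given $Q>0$ with $Q^2\ge\frac1M\sum_m\|F_m(z^0)\|^2$.

**Decentralized communication.** The network has an adversarial part and a random part.

**Assumption 2.** The *base graphs* $(\mathcal V,\mathcal E^k)$, with $|\mathcal V|=M\ge2$, are connected and fixed in advance. Consecutive base graphs differ in at most $\Delta$ edges, where $\Delta\ge1$ is an integer. Each has a weighted Laplacian $W^k$, with nonnegative weights, whose nonzero eigenvalues lie in $[1/\chi,1]$. The weights may change arbitrarily.

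**Assumption 3.** Each pair of nodes belongs to the set $\mathcal R^k$ of *random links* with probability $\pi=\beta/\binom M2\in(0,1]$, independently over pairs and rounds. Round $k$ uses the links $\mathcal E^k\cup\mathcal R^k$.

Note that $2\beta/M^2\le\pi\le4\beta/M^2$. The nodes have identifiers and know $M,\chi,\Delta,\beta,L,\mu$. They do not know the graph sequence. We treat two settings.

- **Unmarked links.** Nodes cannot tell random links from base edges. As in the black-box model of [1], the message size is unrestricted.
- **Marked links.** Nodes know which of their links are random, and they know the weights of their base edges. A message is a single vector of the dimension of $z$.

A *walk* stays in place or crosses one available link in each round. Node $i$ *reaches* node $j$ during a time interval if some walk in that interval leads from $i$ to $j$. *Flooding* means that in every round each node forwards all the inputs it has seen.

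**Gossip matrices.** For a family $\mathbf x=(x_1,\dots,x_M)$ of local vectors, put

$$\bar x=\frac1M\sum_mx_m,\qquad\|\mathbf x\|_2^2=\frac1M\sum_m\|x_m\|^2,\qquad\|\mathbf x\|_\infty=\max_m\|x_m\|.$$

A norm without a subscript is Euclidean. A single vector is identified with the constant family, and $\mathbf F(\mathbf x)=(F_m(x_m))_m$.

In both settings there is a deterministic procedure $\mathtt{Mix}(\mathbf x,\xi)$ that takes $O(\chi\log(M/\xi))$ rounds, preserves the mean, and multiplies $\|\mathbf x-\bar x\|_2$ by at most $\xi$. With marked links, multiply by $I-W^k$ in $\lceil\chi\ln(1/\xi)\rceil$ successive rounds. With unmarked links, flood for $\lceil\chi\ln 2M\rceil$ rounds and return the exact mean. This works because the product of the matrices $I-W^k$ over these rounds is within $1/(2M)$ of $\frac1M\mathbf 1\mathbf 1^\top$. All its entries are therefore positive, so every node reaches every other.

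## 3. Upper bounds

We first show that accelerated gossip over the base graphs fails in only a few directions. Using the random links, we then average to relative accuracy $p$ in about $\Gamma/p$ rounds. Since this cost is polynomial in $1/p$, we cannot afford accurate averaging at every iteration. The last part of the section gives a method that rarely needs it.

**Accelerated gossip without a skeleton.** We use the non-recoverable links of [7] inside short windows. The surviving edges need not form a connected graph.

> **Algorithm 1. One window of accelerated gossip**
>
> **Require:** $x\in\mathbb R^M$, first round $k_0$, length $h$.
>
> Let $\hat W_t$ be the Laplacian of $\mathcal E^{k_0}\cap\dots\cap\mathcal E^{k_0+t}$ with the weights of $W^{k_0}$. Set $y^0=w^0=x$, $\alpha_t=(t+1)/2$, $A_t=t(t+1)/4$.
>
> **For** $t=0,\dots,h-1$:
> - $c^t=(A_ty^t+\alpha_tw^t)/A_{t+1}$
> - $w^{t+1}=w^t-\alpha_t\hat W_tc^t$
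> - $y^{t+1}=(A_ty^t+\alpha_tw^{t+1})/A_{t+1}$
>
> **Return** $(x+y^h+w^h)/3$.

Vector inputs are processed coordinatewise.

**Lemma 1.** *Let Assumption 2 hold, and let $1\le h\le\sqrt\chi$ be an integer. Let $P$ be the matrix of $n=\lceil48\chi h^{-2}\ln M\rceil$ consecutive windows, which take $O(\chi h^{-1}\log M)$ rounds. Then*

$$P\mathbf 1=P^\top\mathbf 1=\mathbf 1,\qquad\|P\|_F^2\le3\Delta h,$$

*and $P_{ji}\ne0$ only if $i$ reaches $j$ during these rounds.*

*Proof.* Each step is local, fixes constant vectors and preserves the sum. It remains to bound the Frobenius norm.

Consider one window. Put $\varphi_t(v)=\frac12v^\top\hat W_tv$ and $g=\hat W_tc^t$. We have $y^{t+1}=c^t-(\alpha_t^2/A_{t+1})g$, with $\alpha_t^2\le A_{t+1}=A_t+\alpha_t$ and $0\preceq\hat W_t\preceq I$. Smoothness, followed by convexity and $\varphi_t(0)=0$, gives

$$A_{t+1}\varphi_t(y^{t+1})\le A_{t+1}\varphi_t(c^t)-\tfrac{\alpha_t^2}2\|g\|^2\le A_t\varphi_t(y^t)+\alpha_t\langle g,w^t\rangle-\tfrac{\alpha_t^2}2\|g\|^2 .$$

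The last two terms equal $\frac12\|w^t\|^2-\frac12\|w^{t+1}\|^2$. Since $\varphi_{t+1}\le\varphi_t$, summation yields

$$\|w^t\|^2+2A_t\varphi_{t-1}(y^t)\le\|x\|^2\qquad(1\le t\le h).$$

The vector $y=y^h$ is a convex combination of the $w^t$, so $\|y\|\le\|x\|$. Let $U$ be the matrix of the window and $\hat W=\hat W_{h-1}$. Then

$$\|Ux\|^2\le\frac{\|x\|^2+\|y\|^2+\|w^h\|^2}3-\frac{\|x-y\|^2}9\le\|x\|^2-\frac{\|x-y\|^2+h^2y^\top\hat Wy}{12}.$$

Minimizing the last numerator over $y$, we get

$$U^\top U\preceq I-\tfrac1{12}h^2\hat W(I+h^2\hat W)^{-1}.$$

The matrix $W^{k_0}-\hat W$ has rank at most $\Delta(h-1)$. Hence $\hat W$ has at most $\Delta h$ eigenvalues below $1/\chi$. Thus all singular values of $U$ are at most 1, and all but $\Delta h$ of them have square at most $e^{-h^2/(24\chi)}$.

If $2\Delta h>M$, the claim follows from $\|P\|\le1$. Otherwise we use Horn's inequality for decreasingly ordered singular values [13, Theorem 3.3.4]:

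$$\prod_{i\le j}s_i(AB)\le\prod_{i\le j}s_i(A)s_i(B).$$

With $j=2\Delta h$ it gives $s_j(P)^2\le e^{-nh^2/(48\chi)}\le1/M$. Therefore $\|P\|_F^2\le2\Delta h+1$. ∎

**Averaging with random links.**

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $p,\delta\in(0,1)$. In both settings there is a procedure $\mathtt{Avg}$ such that, for any input determined before the call,*

$$\|\mathtt{Avg}(\mathbf x,p)-\bar x\|_2\le p\|\mathbf x\|_\infty$$

*with probability at least $1-\delta$. It takes $O\big(\frac\Gamma p\log^2\frac Mp\log\frac2\delta\big)$ rounds.*

*Proof.* By scaling, assume $\|\mathbf x\|_\infty=1$. We first construct a procedure with mean square error at most $p^2$.

Put $h=\lfloor p\chi/\Gamma\rfloor$. If $h=0$, then $\chi<\Gamma/p$ and we use $\mathtt{Mix}(\mathbf x,p)$. Otherwise $\Gamma<\chi$, and so

$$h^2\le\chi,\qquad h^2\le p^2\chi\beta/\Delta,\qquad\chi/h\le2\Gamma/p.$$

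Set $d=3\Delta h$ and $T=\lceil64d/(\beta p^2)\rceil$, so that $T=O(\chi/h)$. A *sampling block* consists of $T$ rounds, and a *gossip block* consists of the rounds in Lemma 1. The matrix $P$ of a gossip block does not depend on the random links.

*Marked links.* During one sampling block, the endpoints of every random link exchange their inputs. The nodes then form

$$\mathbf y=\mathbf x-\frac1{MT\pi}\sum_k\mathbf L(\mathcal R^k)\mathbf x,$$

where $\mathbf L$ is the unweighted Laplacian. They run a gossip block and return $P\mathbf y$.

Since $\mathbb E\,\mathbf L(\mathcal R^k)=\pi(MI-\mathbf 1\mathbf 1^\top)$, we have $\mathbb E\mathbf y=\bar x$. Also $\sum_{i<j}\|P(e_i-e_j)\|^2\le M\|P\|_F^2\le Md$. By independence of the links,

$$\mathbb E\|P\mathbf y-\bar x\|_2^2\le\frac1M\cdot\frac{T\pi}{(MT\pi)^2}\sum_{i<j}\|P(e_i-e_j)\|^2\|x_i-x_j\|^2\le\frac{2d}{\beta T}\le p^2 .$$

*Unmarked links.* The nodes flood, and node $j$ returns $\frac1M\sum x_i$ over the nodes $i$ that reached it. Its squared error is at most the fraction of nodes that did not reach it. So it suffices to show that the expected fraction of pairs $(i,j)$ such that $i$ does not reach $j$ is at most $p^2$. Blocks are now used only in the analysis. We use the inequality $|\operatorname{supp}v|\ge(\mathbf 1^\top v)^2/\|v\|^2$.

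Start with a gossip block. All but $p^2M/4$ nodes $i$ satisfy $\|Pe_i\|^2\le4d/(p^2M)$. Each such node reaches a fraction at least $p^2/(4d)$ of the network. Fix one of them.

Suppose that it has reached a fraction $\theta\ge p^2/(4d)$. We claim that a sampling block followed by a gossip block raises this fraction to at least $\min\{2\theta,1/32\}$, with conditional probability at least $1/2$.

Put $b=\theta\beta T$, so that $b\ge16$ and $b\ge64\theta d$. In the sampling block, each unreached node independently gets a link to the previously reached set with probability at least

$$1-e^{-2b/M}\ge\min\{b/M,1/2\}.$$

If $b\ge M/2$, then half of the network is reached with probability at least $1/2$. Otherwise, by coupling, the new reached set contains a set $B$ that includes each node independently with probability $b/M$. For the matrix $P$ of the next gossip block,

$$\mathbf 1^\top P\mathbf 1_B=|B|,\qquad\mathbb E\|P\mathbf 1_B\|^2\le(b^2+bd)/M.$$

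By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|B|\ge b/2$ and $\|P\mathbf 1_B\|^2\le4(b^2+bd)/M$. Every node in the support of $P\mathbf 1_B$ is reached. The reached fraction is then at least

$$\frac b{16(b+d)}\ge\min\{2\theta,1/32\},$$

which proves the claim.

By Hoeffding's inequality, after $O(\log(M/p))$ such pairs of blocks node $i$ has reached at least $M/32$ nodes, except with probability $p^2/8$.

Now apply the same argument backwards in time to a later interval of the same length, with $P^\top$ in place of $P$. For all but $p^2M/4$ nodes $j$, at least $M/32$ nodes reach $j$ in that interval, except with probability $p^2/8$.

Put $64T$ rounds between the two intervals. The two sets of at least $M/32$ nodes either intersect or are joined by a random link in these rounds, except with probability $e^{-\beta T/8}\le p^2/8$. The expected fraction of failing pairs is at most $2(p^2/4+p^2/8)+p^2/8<p^2$.

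*High probability.* We use the geometric median, as in [14]. Repeat the procedure $R=O(\log(2/\delta))$ times. Call a run good if its error in $\|\cdot\|_2$ is at most $3p$. The runs are independent, and each is good with probability at least $8/9$. So with probability at least $1-\delta$, the set $\mathcal I$ of good runs has size at least $3R/4$.

Each node returns a minimizer $v$ of $\sum_i\|y^{(i)}-v\|$, where $y^{(1)},\dots,y^{(R)}$ are its results. Comparing $v$ with $\bar x$ and using the triangle inequality gives

$$(2|\mathcal I|-R)\|v-\bar x\|\le2\sum_{i\in\mathcal I}\|y^{(i)}-\bar x\|.$$

The final error in $\|\cdot\|_2$ is therefore at most $9p$. Replace $p$ by $p/9$. ∎

**A proximal method that moves slowly.** We average *differences* of local operator values, as in gradient tracking [15], and arrange them in a binary indexed tree [16]. Suppose that the iterates move by about $t\sigma$ in $t$ iterations, where $\sigma$ is the error that the method tolerates. Then a difference over $t$ iterations needs relative accuracy about $1/t$. It costs about $\Gamma t$ rounds and is computed once in $2t$ iterations, so each scale costs about $\Gamma$ per iteration.

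The difficulty is that the errors themselves can excite fast rotations around the saddle point. We suppress these by averaging past iterates at all dyadic scales. Related devices are recursive regularization [17] and heavy-tailed averages of powers of a linear operator [18]. Proximal steps are approximated by fixed-point iterations, as in [19].

Let $N=2^\Lambda$ be the least power of two with $N\ge\max\{2,\kappa\}$. Set

$$\gamma=\frac1{2L},\quad\sigma=\gamma Q,\quad r=64\Lambda\sigma,\quad p=\frac1{2^{13}\Lambda^3},\quad S=\Lambda+5,$$

$$\eta=\frac1{24\Lambda N},\quad\rho=\frac1{1+\eta},\quad c_\ell=\frac{2^{-\ell}}{1-2^{-\Lambda}}.$$

We will often use $\rho^{-N}\le1.05$. The map $\operatorname{clip}_R$ projects each local vector onto the ball of radius $R$ around zero.

> **Algorithm 2. Multiscale proximal method with dyadic tracking**
>
> **Require:** number of iterations $I$, failure probability $\delta$.
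>
> Set $\mathbf z^0=\mathbf a_1=\dots=\mathbf a_\Lambda=z^0$ and $\mathbf o^{-N,s}=\mathbf g^{-N,s}=0$. Each call of $\mathtt{Avg}$ uses failure probability $\delta/(IS)$.
>
> **For** $k=0,\dots,I-1$:
> 1. $\mathbf a_\ell\leftarrow(1-2^{-\ell})\mathbf a_\ell+2^{-\ell}\mathbf z^k$ for $\ell=1,\dots,\Lambda$.
> 2. $\mathbf u^k=\mathbf v^{k,0}=\sum_\ell c_\ell\mathbf a_\ell$ and $t=\gcd(k,N)$.
> 3. **For** $s=1,\dots,S$:
>    - $\mathbf g^{k,s}=\mathbf u^k-\gamma\mathbf F(\mathbf v^{k,s-1})$.
>    - If $t=N$: $\ \mathbf o^{k,s}=\mathtt{Mix}\big(\mathbf o^{k-N,s}+\mathbf g^{k,s}-\mathbf g^{k-N,s},\ p/(2N)\big)$.
>    - If $t<N$: $\ \mathbf o^{k,s}=\mathbf o^{k-t,s}+\mathtt{Avg}\big(\operatorname{clip}_{rt\rho^k}(\mathbf g^{k,s}-\mathbf g^{k-t,s}),\ p/t\big)$.
>    - $\mathbf v^{k,s}=\operatorname{proj}_{\mathcal Z}\mathbf o^{k,s}$ at each node.
> 4. $\mathbf z^{k+1}=\mathbf v^{k,S}$.

With $\mathbf z^k=z^0$ for $k<0$, steps 1 and 2 give

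$$\mathbf u^k=\sum_{j\ge0}b_j\mathbf z^{k-j},\qquad b_j=\sum_{\ell=1}^\Lambda c_\ell2^{-\ell}(1-2^{-\ell})^j .$$

The weights $b_j$ decrease and sum to one. Since $c_\ell\le2^{1-\ell}$,

$$\omega:=\sum_jb_j\rho^{-j}=\sum_\ell\frac{c_\ell}{1-(2^\ell-1)\eta}\le1+4\Lambda\eta,\qquad\text{so}\qquad\frac\omega\rho\le1+\frac1{4N}.\tag{3}$$

For $t=2^{\ell-1}\le N/2$, the number $\tau=(1-\frac1{2t})^t$ lies in $[1/2,e^{-1/2}]$. Hence

$$\sum_{t\le j<2t}b_j\ge c_\ell(\tau-\tau^2)\ge\frac1{10t}.\tag{4}$$

Let $J(u)$ be the fixed point of the $\frac12$-contraction $v\mapsto\operatorname{proj}_{\mathcal Z}(u-\gamma F(v))$ of $\mathcal Z$. It is characterized by

$$\langle u-\gamma F(J(u))-J(u),\ z-J(u)\rangle\le0\qquad\text{for all }z\in\mathcal Z .$$

Together with strong monotonicity, this shows that $J$ is Lipschitz with constant $(1+\gamma\mu)^{-1}\le q:=(1+\frac1{2N})^{-1}$. It also gives $J(z^*)=z^*$ and $\|J(z^0)-z^0\|\le\gamma\|F(z^0)\|\le\sigma$. By (3), $q\omega/\rho\le1-\frac1{5N}$.

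**Lemma 2.** *Let $z^k=z^0$ for $k\le0$ and $u^k=\sum_jb_jz^{k-j}$. Suppose that $\|z^{k+1}-J(u^k)\|\le\sigma\rho^k$ for $0\le k<n$. Then for $k\le n$ and every power of two $t\le N$,*

$$\|z^k-z^*\|\le6N\sigma\rho^k,\qquad\|u^k-z^*\|\le7N\sigma\rho^k,\qquad\|u^k-u^{k-t}\|\le30\Lambda\sigma t\rho^k .$$

*Proof.* The hypothesis also holds for $k<0$, where $u^k=z^{k+1}=z^0$. Define the finite quantities

$$B=\sup_{k\le n}\rho^{-k}\|z^k-z^*\|,\qquad V_t=\sup_{k\le n}\rho^{-k}\|z^k-z^{k-t}\|.$$

We have $B\le(q\omega/\rho)B+\sigma/\rho$, so $B\le6N\sigma$. As $\omega\le13/12$, the first two bounds follow.

Fix a power of two $t\le N/2$, and put $d^k=z^k-z^{k-t}$. Regrouping the sum $\sum_jb_jd^{k-j}$ gives

$$u^k-u^{k-t}=\sum_{j<t}b_{j+t}\big(d^{k-j}+d^{k-j-t}\big)+\sum_{j<t}(b_j-b_{j+t})d^{k-j}+\sum_{j\ge2t}b_jd^{k-j}.$$

All coefficients are nonnegative, and $d^{k-j}+d^{k-j-t}=z^{k-j}-z^{k-j-2t}$. Let $\theta=\sum_{j<t}b_{j+t}\rho^{-j}$, which is at least $1/(10t)$ by (4). Then

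$$\rho^{-k}\|u^k-u^{k-t}\|\le\theta V_{2t}+(\omega-2\theta)V_t .$$

Applying $J$ and adding the two errors, we obtain

$$V_t\le\frac q\rho\big(\omega V_t-\theta(2V_t-V_{2t})\big)+\frac{2.05\,\sigma}\rho .$$

Since $q\omega/\rho\le1$ and $q\ge4/5$, it follows that $2V_t-V_{2t}\le26\sigma t$. Equivalently,

$$\frac{V_t}t\le\frac{V_{2t}}{2t}+13\sigma .$$

Also $V_N\le2.05B\le13N\sigma$. Thus $V_t\le13(\Lambda+1)\sigma t\le26\Lambda\sigma t$ for every power of two $t\le N$. Finally, $\|u^k-u^{k-t}\|\le\omega V_t\rho^k$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold. In both settings, with probability at least $1-\delta$, Algorithm 2 returns $\mathbf z^I$ with $\|\mathbf z^I-z^*\|_2\le7(Q/\mu)\rho^I$.*

*Put $\ell_\varepsilon=\ln(3+Q^2/(\mu^2\varepsilon))$. To obtain $\frac1M\sum_m\|z_m^I-z^*\|^2\le\varepsilon$, the algorithm uses*

$$\tilde O\Big(\Big(\chi+\Gamma\frac L\mu\Big)\ell_\varepsilon\Big)\ \text{communication rounds}\qquad\text{and}\qquad\tilde O\Big(\frac L\mu\,\ell_\varepsilon\Big)\ \text{oracle calls per node}.$$

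*Here $\tilde O$ hides a fixed power of $\log(M\kappa\ell_\varepsilon/\delta)$.*

*Proof.* By Theorem 1 and a union bound, we may assume that every call of $\mathtt{Avg}$ succeeds.

We compare the nodes with a common sequence, written without boldface. If $N\mid k$, let $o^{k,s}$ be the mean of $\mathbf o^{k,s}$. This is also the mean of $\mathbf g^{k,s}$, because $\mathtt{Mix}$ preserves means. Otherwise, let $o^{k,s}$ be $o^{k-t,s}$ plus the exact mean of the clipped input to $\mathtt{Avg}$. Define

$$v^{k,s}=\operatorname{proj}_{\mathcal Z}o^{k,s},\qquad z^{k+1}=v^{k,S},\qquad u^k=v^{k,0}=\sum_jb_jz^{k-j}.$$

Let $\mathbf w^{k,s}=u^k-\gamma\mathbf F(v^{k,s-1})$, and denote its mean by $w^{k,s}$.

We prove by lexicographic induction on $(k,s)$, with $s\ge1$, that

$$\|\mathbf o^{k,s}-o^{k,s}\|_2\le\begin{cases}pr\rho^k,&N\mid k,\\3\Lambda pr\rho^k,&\text{otherwise},\end{cases}\tag{5}$$

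$$\|o^{k,s}-w^{k,s}\|\le\sigma\rho^k/4 .\tag{6}$$

Assume both bounds for all earlier pairs.

*Step 1: Lemma 2 applies with $n=k$.* For each earlier pair $(j,i)$, (6) gives

$$\|v^{j,i}-J(u^j)\|\le\tfrac12\|v^{j,i-1}-J(u^j)\|+\sigma\rho^j/4 .\tag{7}$$

If Lemma 2 applies with $n=j<k$, then $\|u^j-J(u^j)\|\le14N\sigma\rho^j$. Iterating (7) gives

$$\|z^{j+1}-J(u^j)\|\le(14N2^{-S}+\tfrac12)\sigma\rho^j\le\sigma\rho^j .$$

So the lemma applies with $n=j+1$. Its hypothesis is empty for $n=0$, and the claim follows.

*Step 2: the ideal differences are not clipped.* Let $j\le k$, let $t\le\min\{j,N\}$ be a power of two, and let $1\le i\le s$. If $\|v^{j,i-1}-v^{j-t,i-1}\|\le rt\rho^j$, then Lemma 2 and $\gamma L=1/2$ give

$$\|\mathbf w^{j,i}-\mathbf w^{j-t,i}\|_\infty\le62\Lambda\sigma t\rho^j\le rt\rho^j .\tag{8}$$

The premise holds for $i=1$ by Lemma 2. For $i<s$, (6) and (8) give

$$\|v^{j,i}-v^{j-t,i}\|\le(62\Lambda t+1)\sigma\rho^j\le rt\rho^j,$$

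which is the premise for $i+1$. Hence (8) holds for $i=s$.

*Step 3: the actual inputs are close to the ideal ones.* For $j\le k$, (3), (5) and nonexpansiveness of the projection bound both $\|\mathbf u^j-u^j\|_2$ and $\|\mathbf v^{j,s-1}-v^{j,s-1}\|_2$ by $4\Lambda pr\rho^j$. Therefore

$$\|\mathbf g^{j,s}-\mathbf w^{j,s}\|_2\le a\rho^j,\qquad a:=6\Lambda pr.\tag{9}$$

Our choice of $p$ ensures that $4\Lambda a\le\sigma/4$.

*Step 4: the case $N\mid k$.* Taking means in (9) gives (6). For (5), it suffices to show that the input of $\mathtt{Mix}$ is within $2Nr\rho^k$ of a constant family.

If $k\ge N$, then by (5), (8) and (9) its distance from $o^{k-N,s}$ is at most

$$(1.05\,pr+Nr+2.05\,a)\rho^k\le2Nr\rho^k.$$

If $k=0$, then (7) gives $\|v^{0,s-1}-J(z^0)\|\le\sigma$, so $\|v^{0,s-1}-z^0\|\le2\sigma$. Hence $\gamma\|\mathbf F(v^{0,s-1})\|_2\le2\sigma$, and the input is within $2\sigma+a\le2Nr$ of $z^0$.

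*Step 5: the case $N\nmid k$.* The map $j\mapsto j-\gcd(j,N)$ takes $k$ to a multiple of $N$ in at most $\Lambda$ steps. All indices on the way are at least $k-N$.

The call of $\mathtt{Avg}$ at index $j$ has error at most $(p/t)\cdot rt\rho^j=pr\rho^j$. So the left side of (5) is at most $1.05(\Lambda+1)pr\rho^k\le3\Lambda pr\rho^k$.

Clipping is nonexpansive, and by (8) it fixes $\mathbf w^{j,s}-\mathbf w^{j-t,s}$. By (9), the mean of the clipped input therefore differs from $w^{j,s}-w^{j-t,s}$ by at most $a(\rho^j+\rho^{j-t})$. Summing along the chain, and using (9) at its last index, we get

$$\|o^{k,s}-w^{k,s}\|\le1.05(2\Lambda+1)a\rho^k\le\sigma\rho^k/4 .$$

This completes the induction.

Step 1 now shows that Lemma 2 applies with $n=I$. Together with (5) and $N\le2\kappa$, it gives

$$\|\mathbf z^I-z^*\|_2\le7N\sigma\rho^I\le7(Q/\mu)\rho^I .$$

Thus $I=O(\Lambda N\ell_\varepsilon)$ iterations suffice, each with $S$ oracle calls per node.

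For fixed $s$, any $N$ consecutive iterations contain one call of $\mathtt{Mix}$. They also contain $N/(2t)$ calls of $\mathtt{Avg}$ with accuracy $p/t$, for each $t=1,2,4,\dots,N/2$. By Theorem 1, these calls take $\tilde O(\chi+N\Gamma)$ rounds in total. Multiplying by $S\lceil I/N\rceil$ proves the theorem. ∎

**Corollary 2.1.** *If $\Delta=O(\beta)$ and $L/\mu\ge\sqrt\chi$, then $\tilde O(\sqrt\chi\,\frac L\mu\,\ell_\varepsilon)$ rounds suffice. This applies to the two-edge counterexample of [1] with one random link per round on average.*

## 4. Lower bounds

We now show that both terms in Theorem 2 are necessary. The bounds hold even if the links are marked and the messages are unrestricted. We use the class of algorithms from [1].

**Definition 1.** In a *black-box procedure*, node $m$ keeps subspaces $\mathcal M_m^x$ and $\mathcal M_m^y$, initially $\{0\}$.

- **Local computation.** Between rounds, the node may finitely often add $\nabla_xf_m(x,y)$ to $\mathcal M_m^x$ and $\nabla_yf_m(x,y)$ to $\mathcal M_m^y$, for $(x,y)\in\mathcal M_m^x\times\mathcal M_m^y$.
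- **Communication.** In each round, the node adds the subspaces of its current neighbors to its own.
- **Output.** The output $\hat z=(\hat x,\hat y)$ lies in $(\sum_m\mathcal M_m^x)\times(\sum_m\mathcal M_m^y)$.

For unconstrained problems with $z^0=0$, Algorithm 2 belongs to this class. Indeed, clipping rescales a vector, and a geometric median is a convex combination of its inputs.

The usual argument keeps two large groups of nodes far apart. Random links make this impossible, since a constant fraction of them join the two groups directly. Instead, we split both groups into many clusters and show that no single walk can change sides often.

**Theorem 3.** *There are absolute constants $\chi_0$ and $C$ with the following property. Let $\chi\ge\chi_0$, $\Delta\ge1$, $\beta>0$ and $L\ge2\mu$. For each of the estimates below, there is a base sequence satisfying Assumption 2 on $M=O(\chi+\beta\chi^2)$ nodes such that the following holds. For every $K$ there is an unconstrained problem satisfying Assumption 1, with $z^*\ne0$, for which, with probability at least $1/2$, the output of every black-box procedure after $K$ rounds obeys*

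$$\text{(a)}\qquad\|\hat z-z^*\|^2\ge\tfrac12\exp\Big(-C\frac\mu L\Big(\frac K\Gamma+\ln M\Big)\Big)\|z^*\|^2,$$

$$\text{(b)}\qquad\|\hat z-z^*\|^2\ge\tfrac12\exp\Big(-C\Big(\frac K\chi+1\Big)\ln M\Big)\|z^*\|^2 .$$

*The base graphs have degree at most 5, and all their edges have the same fixed weight.*

*Proof.* **The network.** On any number of vertices there is a connected graph of degree at most 4 whose nonzero Laplacian eigenvalues exceed an absolute positive constant. For large sizes see [20], and for bounded sizes take a path. We call these graphs expanders.

Fix integers $G\ge1$ and $s\ge2$, and a power of two $h$. Take an expander on $G$ vertices, and make a left copy $i'$ and a right copy $i''$ of each vertex $i$. Join $i'$ to $j''$ whenever $i=j$ or $ij$ is an edge. The resulting bipartite graph $\mathcal H$ has degree at most 5. Its Laplacian spectrum consists of that of the expander together with numbers that are at least 2.

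Replace each vertex of $\mathcal H$ by a *cluster*, which is an expander on $n=5sh^2$ nodes. Replace each edge of $\mathcal H$ by $s$ *spindles*, numbered $1,\dots,s$. A spindle consists of two complete binary trees with $h$ leaves each, whose leaves are matched by $h$ disjoint paths of length $4h$.

The left root of a spindle can be attached by one edge to a node of the left cluster, and the right root likewise to a node of the right cluster. All these attachment nodes are distinct. A spindle has at most $7h^2$ nodes, so $2Gn\le M\le9Gn$.

In *state* $i$, the spindles numbered at most $i$ are attached on the left, and those numbered at least $i$ are attached on the right. We pass from state $i$ to state $i+1$ in $2h$ rounds. During the first $h$ rounds we attach the spindles numbered $i+1$ on the left. During the next $h$ rounds we detach those numbered $i$ on the right. This can be done with at most $\Delta$ changes per round if

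$$5G\le\Delta h.\tag{10}$$

A *forward sweep* goes from state 1 to state $s$ in $D=2h(s-1)$ rounds. A *backward sweep* lists the same graphs in reverse order. The two kinds alternate. This is the shuttle motion of [8, 1], with spindles in place of single vertices.

**Lemma 3.** *Each of these graphs is connected, and its unweighted Laplacian divided by 10 has nonzero eigenvalues in $[1/(C_0sh^2),1]$, where $C_0$ is absolute. For $G=1$, this remains true if the left cluster is replaced by any larger expander.*

*Proof.* The upper bound follows from the degree bound. Fix $x\in\mathbb R^M$. Let $\nabla_e$ be the difference of $x$ across an edge $e$, and let $E=\sum_e\nabla_e^2$.

A spindle $\Sigma$ has $h$ routes from root to root, each with at most $7h$ nodes. Let $\theta_e$ be the fraction of routes that use $e$. Along each route, $\sum\theta_e\le6$. By the Cauchy–Schwarz inequality, the squared oscillation of $x$ on a route is at most $6\sum\nabla_e^2/\theta_e$, summed over that route. Its average over the routes is therefore at most $6\sum_{e\in\Sigma}\nabla_e^2$. For the roots $u,u'$ of $\Sigma$, this gives

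$$(x_u-x_{u'})^2\le6\sum_{e\in\Sigma}\nabla_e^2,\qquad\sum_{v\in\Sigma}(x_v-x_u)^2\le42h^2\sum_{e\in\Sigma}\nabla_e^2 .\tag{11}$$

Let $x_A$ be the mean of $x$ on cluster $A$. Expansion gives

$$\sum_A\sum_{v\in A}(x_v-x_A)^2=O(E).\tag{12}$$

Assign each spindle to a cluster to which it is attached. The attachment nodes are distinct, so (11) and (12) show that the squared deviations of all spindle nodes from their assigned cluster means sum to $O(h^2E)$.

Every edge $AA'$ of $\mathcal H$ has a spindle attached at both ends. So (11) and (12) also give $\sum_{AA'}(x_A-x_{A'})^2=O(E)$. The spectral gap of $\mathcal H$ then gives $\sum_A(x_A-c)^2=O(E)$ for some number $c$.

A cluster and its assigned spindles have at most $8n$ nodes. Hence $\sum_v(x_v-c)^2=O(nE)$, as required. For the enlarged variant, take $c$ to be the mean of the left cluster. ∎

Within a forward sweep, at most $4h$ rounds pass from the first round in which a spindle is attached on the left to the last round in which it is attached on the right. Crossing the spindle takes longer. So within that sweep, no walk along base edges leads from a left cluster to a right cluster. A backward sweep blocks the opposite direction. We conclude:

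> (∗) Within one sweep, a walk along base edges crosses at most one spindle from cluster to cluster.

**The functions.** Let $\mathcal V_1$ and $\mathcal V_2$ be the unions of the left and the right clusters. We use a bilinear chain of the type used in [21, 4]. For $\alpha>0$, define $q\in(0,1)$ by $1/q-q=\mu/\alpha$, that is, $\ln(1/q)=\operatorname{arsinh}\frac\mu{2\alpha}$. On $\mathbb R^d\times\mathbb R^d$, put

$$\phi_1=\sum_{i=1}^dx_iy_i,\qquad\phi_2=-x_1-\sum_{i=2}^dx_iy_{i-1}-\frac q2y_d^2,$$

$$f_m=\frac\mu2\big(\|x\|^2-\|y\|^2\big)+\begin{cases}\alpha M\phi_i/|\mathcal V_i|,&m\in\mathcal V_i,\ i=1,2,\\0,&\text{otherwise}.\end{cases}$$

Both $\phi_i$ are convex-concave with 1-Lipschitz operators. So Assumption 1 holds whenever $\alpha M/|\mathcal V_i|\le L/2$ for $i=1,2$.

Order the coordinates as $z=(x_1,y_1,x_2,y_2,\dots)$. Then

$$F(z)_j=\mu z_j+\alpha(z_{j+1}-z_{j-1}),\qquad\text{where }z_0:=1,\quad z_{2d+1}:=qz_{2d}.$$

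Hence $z_j^*=q^j$.

The *level* of a node is the largest index of a nonzero coordinate in its memory. If all levels are at most $\nu$, and $d$ is large enough in terms of $\nu$ and $q$, then

$$\|\hat z-z^*\|^2\ge\tfrac12q^{2\nu}\|z^*\|^2.\tag{13}$$

Local computation can raise an even level by one only in $\mathcal V_2$, and an odd level by one only in $\mathcal V_1$. Tracing these increases backwards, we see that level $\nu$ requires a walk with $\nu$ visits that alternate between $\mathcal V_2$ and $\mathcal V_1$.

Increase $K$ to $HD$, where $H=\lfloor K/D\rfloor+1$. Consider a walk that uses $j$ random links. Cutting it at these links and at the ends of sweeps leaves $H+j$ pieces. By (∗), each piece contains at most two of the alternating visits. So

$$\nu\le2(H+j).\tag{14}$$

**Lemma 4.** *If $G\ge\beta D$, then with probability at least $1/2$ every walk in the first $HD$ rounds uses $O(H+\log2G)$ random links.*

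*Proof.* Partition the nodes into $2G$ *cells* by adding each spindle to its left cluster. A cell has at most $8n$ nodes. In a given round, two given cells, possibly equal, are joined by a random link with probability at most $64n^2\pi\le64\beta/G^2$.

By (∗) and the degree bound for $\mathcal H$, a piece that starts in a given cell ends in one of at most $C_1$ cells, where $C_1$ is absolute.

If some walk uses at least $j$ random links, then some walk uses exactly $j$. Record its first cell, the $j$ distinct rounds of these links, the last cell of each piece, and the cell to which each link leads. The rounds are independent, so the probability that such a walk exists is at most

$$2G\binom{HD}jC_1^{H+j}(2G)^j\Big(\frac{64\beta}{G^2}\Big)^j\le2G\,C_1^H\Big(\frac{128eC_1H}j\Big)^j .$$

This is at most $1/2$ for $j=C_2H+\lceil\log_24G\rceil$, where $C_2$ is a large absolute integer. ∎

**Proof of (a).** Put $X=\chi/C_0$, and choose $\chi_0$ so that $X\ge512$. Let $h$ be the least power of two with $h\ge16$ and $h^2\ge20\beta X/\Delta$.

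Suppose first that $h^2\le X/2$. Take $s=\lfloor X/h^2\rfloor$ and $G=\lceil\beta D\rceil$. Then $X/(2h)\le D\le2X/h$. It follows that $5G\le10\beta X/h+5\le\Delta h$, which is (10). Moreover, $D=\Omega(\sqrt\chi)$ and $D=\Omega(\min\{\chi,\sqrt{\chi\Delta/\beta}\})$. Hence $D=\Omega(\Gamma)$.

Suppose instead that $h^2>X/2$. Minimality of $h$ gives $\Delta/\beta<160$, so $\Gamma=O(\sqrt\chi)$. Redefine $h$ as the largest power of two with $h^2\le X/2$. Take $s=2$, $D=2h$ and $G=\lceil\beta D\rceil$, and keep the network in state 1 forever. Condition (10) is then unnecessary. No spindle can be crossed in $D$ rounds, so (∗) holds with consecutive intervals of length $D$ as sweeps. Again $D=\Omega(\Gamma)$.

In both cases, Lemma 3 gives Assumption 2, and $|\mathcal V_i|\ge M/9$. Take $\alpha=L/18$, so that $\ln(1/q)\le9\mu/L$. By Lemma 4 and (14), with probability at least $1/2$ all levels are $O(K/\Gamma+\ln M)$. Now (13) gives (a).

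**Proof of (b).** Take $G=1$, $h=16$ and $s=\lfloor X/256\rfloor$. Then (10) holds and $D=\Theta(\chi)$. Enlarge the left cluster to $n+\lceil\beta\chi^2\rceil$ nodes.

Random links inside the left cluster do not affect (∗). So in (14) we need to count only the random links with an endpoint outside it. Their expected number per round is at most $8nM\pi=O(1/\chi)$. By Markov's inequality, with probability at least $1/2$ all levels are $O(K/\chi+1)$.

Take $\alpha=L/(2M)$. Then $\ln(1/q)\le\ln(M+1)$, and (13) gives (b). ∎

**Corollary 3.1.** *In the setting of Theorem 3, let $\varepsilon$ be sufficiently small. A black-box procedure that reaches accuracy $\varepsilon$ with probability greater than $1/2$ needs, in the worst case,*

$$\Omega\Big(\Big(\frac\chi{\log(\chi+\beta\chi^2)}+\Gamma\frac L\mu\Big)\log\frac1\varepsilon\Big)$$

*communication rounds. Hence the round complexity in Theorem 2 is optimal up to logarithmic factors.*

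## 5. Conclusion

We determined, up to logarithmic factors, the communication complexity of strongly-convex-strongly-concave problems on networks with both adversarial and random changes. The network factor is $\sqrt\chi$ when random links are about as frequent as adversarial changes. The worst-case factor $\chi$ returns only when they are about $\chi$ times rarer.

The upper bound requires that the base graphs do not react to the random links, and we have not optimized its logarithmic factors. Two questions remain open here: whether one-vector messages suffice with unmarked links, and whether minimization admits the rate $\Gamma\sqrt{L/\mu}$.
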